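# A Short Proof of PTF Testing Lower Bounds for Planted Subgraphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fix $0<\kappa<1/2$, and add to $G(n,1/2)$ the edges of a uniformly placed copy of a graph $\Gamma_n$ with $2|E(\Gamma_n)|\le n^{1-2\kappa}$ and maximum degree at most $n^{1/2-\kappa}$. It was shown in [1] that polynomial threshold tests of degree at most $\min\{\kappa,1/100\}\log n/\log\log n$ have vanishing advantage in detecting the copy. We give a short proof of this theorem and of its embedding-count and degree-moment versions. The main step is to take the test most sensitive to planting and fix its influential coordinates once. No restriction can be more sensitive than the test itself, and this observation replaces the regularity lemma and decision tree of [1]. Taylor's formula and Cauchy–Schwarz replace its Fourier-matrix estimate. The proof is elementary and does not assume the Carbery–Wright inequality. It also improves $1/100$ to $1/6$ and bounds the advantage in that degree range by $O_\kappa(1/\log\log n)$.

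## 1 Model, conditions, and main results

### 1.1 The planted model

Let $\Gamma=\Gamma_n$ be a simple graph with at most $n$ vertices and maximum degree $\Delta_\Gamma$. Write $\mathbb Q_n$ for the law of $G(n,1/2)$. To sample from $\mathbb P_{\Gamma,n}$, draw $G(n,1/2)$ and an independent uniform injection $\pi:V(\Gamma)\hookrightarrow[n]$, and add every edge of $\pi(E(\Gamma))$. With $A$ denoting the vector of adjacency entries, put

$$\mathrm{Adv}_{n,\Gamma}(d)=\sup_{\deg f\le d}\big|\mathbb P_{\Gamma,n}(f(A)>0)-\mathbb Q_n(f(A)>0)\big|,$$

where $f$ ranges over all real polynomials. Throughout, $\log$ is the natural logarithm, $0<\kappa<1/2$ is fixed, and

$$c_\kappa=\min\{\kappa,1/6\}.$$

**Theorem 1.1** (Edge count and maximum degree). *Assume that for all large $n$,*

$$2|E(\Gamma_n)|\le n^{1-2\kappa},\qquad \Delta_{\Gamma_n}\le n^{1/2-\kappa}. \tag{C}$$

*Then for integers $0\le d_n\le c_\kappa\log n/\log\log n$ we have $\mathrm{Adv}_{n,\Gamma_n}(d_n)=O_\kappa(1/\log\log n)$. In particular, the advantage tends to zero, uniformly over such templates and tests.*

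### 1.2 Conditions on small trees

Let $\mathrm{inj}(H,\Gamma)$ count the injections $V(H)\to V(\Gamma)$ that send edges to edges.

**Theorem 1.2** (Embedding counts). *Let $n\ge2$ and $d\ge1$, and assume*

$$\mathrm{inj}(T,\Gamma)\le n^{(1/2-\kappa)|V(T)|}\quad\text{for every tree $T$ with }1\le|E(T)|\le d. \tag{E}$$

*Then, with an absolute constant $C$,*

$$\mathrm{Adv}_{n,\Gamma}(d)\le C\,d\,n^{-2c_\kappa/(2d+1)}. \tag{1.1}$$

*For $d\le c_\kappa\log n/\log\log n$, the right side is $O_\kappa(1/\log\log n)$ as $n\to\infty$.*

An embedding of a connected graph is also an embedding of any of its spanning trees. Hence, for any cutoff on the number of edges, imposing (E) on trees is equivalent to imposing it on all connected graphs.

**Corollary 1.3** (Degree moments). *Theorem 1.2 remains true with* (E) *replaced by*

$$\sum_{x\in V(\Gamma)}\deg_\Gamma(x)^k\le n^{(k+1)(1/2-\kappa)}\qquad(k=1,\dots,d). \tag{M}$$

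These statements contain Theorems 1.1 and 1.2 and Corollary 1.3 of [1]. There the constant is $\min\{\kappa,1/100\}$, and (E) and (M) are required up to $2d$.

### 1.3 Proof strategy

Couple the null graph $X$ with the planted graph $Y$. Let $D$ be the largest probability that a threshold test of degree at most $d$ answers differently on $X$ and $Y$. Choose a polynomial $f$ of norm one attaining $D$, and fix its few influential coordinates at random. The planted edges almost never meet these coordinates, so $D$ is at most the average disagreement probability of the restrictions of $f$, plus a small error.

A fraction $q\ge 9^{-d}/2$ of the restrictions have norm at least $1/2$. Their influences are small on average, so their values are rarely near zero, and planting barely moves those values. Their disagreement probability is therefore at most some small $\eta$, up to an averaged error. Every other restriction has disagreement probability at most $D$, by maximality. This gives

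$$D\le q\eta+(1-q)D+\text{error},\qquad\text{that is,}\qquad D\le\eta+\text{error}/q.$$

Dividing by $q$ costs only a factor $e^{O(d)}$, which we can afford.

The argument needs no critical index, classification of leaves, adaptivity, or iteration. The effect of planting on polynomial values is needed only in $L^1$, where the short Lemma 3.2 does the work of Section 4 of [1].

### 1.4 Related work and scope

The lower bound is due to [1], which contains the only earlier proof we know. From it we keep the coupling, the containment bound, the reductions to (E), and the union bound for a planting that meets the fixed coordinates. We do not reprove its $L^2$ coupling estimate, which our argument does not use. PTF testing lower bounds were initiated by Diakonikolas, Kane, Liu, and Pittas [4], in a Gaussian setting. Yu, Zadik, and Zhang [13] study the present model under the different criterion of strong separation. The sum in Lemma 2.2 is a standard low-degree likelihood-ratio computation; see Hopkins [7].

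Restricting influential coordinates and then applying a small-ball bound is the method of Harsha, Klivans, and Meka [6]; see also Diakonikolas, Servedio, Tan, and Wan [5]. Our averaged influence bound (5.3) follows the proof of [6, Lemma 5.1]. Like [1], those papers use a critical index and iterate the restriction. Recursions for the worst case over all PTFs of a given degree appear in Kane [9]. Our contribution is the single restriction of a maximizer in Section 5, together with the $L^1$ coupling bound.

The analytic tools are known, and we include their short proofs. Lemma 3.1 is Bonami's inequality [2]. Lemma 4.2 uses the replacement argument of Mossel, O'Donnell, and Oleszkiewicz [11], as does [1]. Lemma 4.1 is a weak form of the Carbery–Wright inequality [3], which [1] quotes without proof. We derive it from the Gaussian rotation used by Kane [8] and the classical interpolation proof of a Remez-type inequality. Lovett [10] gave an elementary proof of another weak form.

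## 2 From graph structure to containment probabilities

### 2.1 Reduction to the tree condition

**Lemma 2.1.** *Each of* (C) *and* (M) *implies* (E).

*Proof.* Assume (C), and embed a tree on $v$ vertices by starting with an edge and attaching one leaf at a time. There are at most $n^{1-2\kappa}$ choices for the first edge and at most $n^{1/2-\kappa}$ for each of the other $v-2$ vertices. This gives (E).

For (M), it suffices to show that a tree $T$ with $k$ edges has at most $\sum_x\deg_\Gamma(x)^k$ homomorphisms into $\Gamma$. This is Sidorenko's inequality [12], and we condense the argument in [1]. The case $k=1$ is an equality. For $k\ge2$, put $a_u=\deg_T(u)-1$, so that $\sum_ua_u=k-1$. Give each homomorphism $\phi$ the weight $w(\phi)=\prod_u\deg_\Gamma(\phi(u))^{-a_u}$.

If $T$ is rooted at $u$, then $u$ has $a_u+1$ children and every other vertex $y$ has $a_y$ children. Summing from the leaves to the root therefore gives $\sum_{\phi:\phi(u)=x}w(\phi)=\deg_\Gamma(x)$ for all $u$ and $x$. By the weighted AM–GM inequality,

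$$1=w(\phi)\prod_u\deg_\Gamma(\phi(u))^{a_u}\le\sum_u\frac{a_u}{k-1}\,w(\phi)\deg_\Gamma(\phi(u))^{k-1}.$$

Summing over $\phi$ proves the inequality. $\square$

### 2.2 The mask and its two parameters

Identify the $M=\binom n2$ vertex pairs with $[M]$, and encode graphs by the signs $2A_i-1$. Since $x_i^2=1$ on the cube, every test is given by a multilinear polynomial in these signs, of no larger degree. Let $X$ be uniform on $\{-1,1\}^M$, let $I=\pi(E(\Gamma))$ be independent of $X$, and set

$$Y_i=1\quad(i\in I),\qquad Y_i=X_i\quad(i\notin I). \tag{2.1}$$

Then $X$ and $Y$ encode samples from $\mathbb Q_n$ and $\mathbb P_{\Gamma,n}$. The law of the mask $I$ will enter our bounds only through

$$\alpha=\max_i\Pr(i\in I),\qquad \varepsilon=\Big(\sum_{1\le|U|\le d}\Pr(U\subseteq I)^2\Big)^{1/2}. \tag{2.2}$$

**Lemma 2.2.** *If* (E) *holds and $e^dn^{-2\kappa}\le1/2$, then $\alpha\le2n^{-1-2\kappa}$ and $\varepsilon\le\sqrt2\,e^dn^{-2\kappa}$.*

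*Proof.* We may add isolated vertices to $\Gamma$ until $\pi$ is a bijection, since this affects neither (E) nor the law of $I$. Let $U$ be a nonempty set of at most $d$ edges, touching $v$ vertices. On these vertices, $\pi^{-1}$ is uniform among $(n)_v=n(n-1)\cdots(n-v+1)$ injections. If $U\subseteq I$, this injection embeds in $\Gamma$ a fixed spanning tree of each component of $U$. Multiplying (E) over the components gives

$$\Pr(U\subseteq I)\le n^{(1/2-\kappa)v}/(n)_v.$$

The case $v=2$ gives the bound on $\alpha$.

Listing the edges of $U$ as a $d$-tuple, with repeats allowed, shows that there are at most $\binom nv v^{2d}\le\binom nv e^{dv}$ such sets for each $v$. Also $v!\,(n)_v=\prod_{j=1}^vj(n+1-j)\ge n^v$. Hence

$$\varepsilon^2\le\sum_{v=2}^n\frac{e^{dv}\,n^{(1-2\kappa)v}}{v!\,(n)_v}\le\sum_{v\ge2}\big(e^dn^{-2\kappa}\big)^v\le2e^{2d}n^{-4\kappa}.\qquad\square$$

## 3 Fourier preliminaries and a coupling bound

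In Sections 3–5, $I$ is any random subset of $[M]$ independent of $X$, and $Y,\alpha,\varepsilon$ are defined by (2.1) and (2.2). All polynomials on $\mathbb R^M$ are multilinear of degree at most $d$, where $d\ge1$.

Call a random vector *mixed* if its coordinates are independent and each is a uniform sign or a standard Gaussian. For $g=\sum_Sa_S\prod_{i\in S}x_i$, put $\|g\|^2=\sum_Sa_S^2$. Multilinear monomials are orthonormal under any mixed $Z$, so $\mathbb Eg(Z)^2=\|g\|^2$. Writing $\partial_U=\prod_{i\in U}\partial_i$ for partial derivatives, we have

$$\|\partial_Ug\|^2=\sum_{S\supseteq U}a_S^2,\qquad\sum_i\|\partial_ig\|^2\le d\,\|g\|^2. \tag{3.1}$$

The number $\|\partial_ig\|^2$ is the *influence* of coordinate $i$.

**Lemma 3.1** (Fourth moment). *For mixed $Z$, we have $\mathbb Eg(Z)^4\le9^d\|g\|^4$.*

*Proof.* We prove this for all $d\ge0$ by induction on the number of variables, constant polynomials being trivial. Write $g=a+x_Mb$, where $a,b$ do not involve $x_M$ and $\deg b\le d-1$. Odd moments of $Z_M$ vanish, $\mathbb EZ_M^2=1$, and $\mathbb EZ_M^4\le3$. By Cauchy–Schwarz and induction,

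$$\mathbb Eg^4\le\mathbb Ea^4+6\,\mathbb Ea^2b^2+3\,\mathbb Eb^4\le9^d\big(\|a\|^4+2\|a\|^2\|b\|^2+\|b\|^4\big)=9^d\|g\|^4.\qquad\square$$

**Lemma 3.2** (Planting moves values little). *We have $\mathbb E|g(Y)-g(X)|\le5^{d/2}\,\varepsilon\,\|g\|$.*

*Proof.* Taylor's formula for a multilinear polynomial reads

$$g(Y)-g(X)=\sum_{1\le|U|\le d}\partial_Ug(X)\prod_{i\in U}(Y_i-X_i).$$

The product vanishes unless $U\subseteq I$, and its absolute value is at most $2^{|U|}$. Independence of $I$ and $X$, followed by Cauchy–Schwarz, gives

$$\mathbb E|g(Y)-g(X)|\le\sum_{1\le|U|\le d}\Pr(U\subseteq I)\,2^{|U|}\|\partial_Ug\|\le\varepsilon\Big(\sum_U4^{|U|}\|\partial_Ug\|^2\Big)^{1/2}.$$

By (3.1), the last sum equals $\sum_S5^{|S|}a_S^2\le5^d\|g\|^2$. $\square$

## 4 Small-ball estimates

Let $G$ be a standard Gaussian vector in $\mathbb R^M$. A reader willing to quote Carbery–Wright, stated in Remark 6.1, may skip the next proof at the cost of changing absolute constants.

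**Lemma 4.1** (Gaussian inputs). *If $\|g\|=1$ and $s>0$, then $\Pr(|g(G)|\le s)\le6d\,s^{1/(2d)}$.*

*Proof.* Let $G'$ be an independent copy of $G$, and put $k=2d$. The function $p(\theta)=g(G\cos\theta+G'\sin\theta)$ is a trigonometric polynomial of degree at most $d$. Thus $|p(\theta)|=|r(e^{\mathrm i\theta})|$ for a complex polynomial $r$ of degree at most $k$. Let $K=\max|p|$, and let $\mu$ be the fraction of the unit circle covered by the closed set $B=\{z:|z|=1,\ |r(z)|\le s\}$. We first show that, for every value of $(G,G')$,

$$\mu K^{1/k}\le2s^{1/k}. \tag{4.1}$$

Assume $\mu>0$, and choose $z_0,\dots,z_k\in B$ in cyclic order that cut $B$ into $k+1$ parts of equal measure. Let $\omega=e^{2\pi\mathrm i/(k+1)}$. Each of the two arcs between $z_j$ and $z_l$ is at least $\mu$ times as long as the corresponding arc between $\omega^j$ and $\omega^l$. Concavity of the sine on $[0,\pi/2]$ gives $|z_j-z_l|\ge\mu|\omega^j-\omega^l|$. Since $\prod_{l\ne j}|\omega^j-\omega^l|=k+1$, Lagrange interpolation yields, for $|z|=1$,

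$$|r(z)|\le\sum_{j=0}^k|r(z_j)|\prod_{l\ne j}\frac{|z-z_l|}{|z_j-z_l|}\le s\,(2/\mu)^k.$$

This proves (4.1).

For each fixed $\theta$, rotation invariance makes $p(\theta)$ and $p(\theta+\pi/2)$ independent copies of $g(G)$, which has second moment one. Taking $\theta$ uniform and independent of $(G,G')$, we get

$$\Pr(|g(G)|\le s)=\mathbb E\big[\mathbf 1_{\{|p(\theta)|\le s\}}\,p(\theta+\pi/2)^2\big]\le\mathbb E[\mu K^2]\le2s^{1/k}\,\mathbb EK^{2-1/k}.$$

Cauchy–Schwarz on the $k+1$ coefficients of $r$, with Parseval's identity, gives $K^2\le(k+1)\mathbb E_\theta\,p(\theta)^2$. Hence $\mathbb EK^2\le k+1\le3d$, and Jensen's inequality gives $\mathbb EK^{2-1/k}\le3d$. $\square$

**Lemma 4.2** (Boolean inputs). *There is an absolute constant $C_0$ such that, if $\|g\|\ge1/2$ and $t>0$, then*

$$\Pr(|g(X)|\le t)\le12d\,t^{1/(2d)}+\frac{C_09^d}{t^4}\sum_i\|\partial_ig\|^4.$$

*Proof.* Fix a smooth $\varphi$ with $\mathbf 1_{[-1,1]}\le\varphi\le\mathbf 1_{[-2,2]}$, and put $C_0=\sup|\varphi^{(4)}|/6$. In $\mathbb E\varphi(g(X)/t)$, exchange the signs for independent Gaussians one by one. At step $i$, write $g=a+x_ib$, where $a$ and $b=\partial_ig$ involve only the other coordinates. Expand $\varphi((a+x_ib)/t)$ to third order in $x_i$.

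A sign and a Gaussian share their first three moments, so only the remainders matter. Their fourth moments are $1$ and $3$, so the expectation changes by at most $C_0t^{-4}\mathbb Eb^4$. By Lemma 3.1, this is at most $C_09^dt^{-4}\|\partial_ig\|^4$. After the last step, Lemma 4.1 applied to $g/\|g\|$ gives

$$\mathbb E\varphi(g(G)/t)\le\Pr(|g(G)|\le2t)\le6d\,(4t)^{1/(2d)}\le12d\,t^{1/(2d)}.$$

Since $\Pr(|g(X)|\le t)\le\mathbb E\varphi(g(X)/t)$, adding the errors proves the lemma. $\square$

## 5 One restriction and a general PTF transfer inequality

Define the disagreement probability

$$\mathrm{dis}(g)=\Pr\big(\mathbf 1_{\{g(X)>0\}}\ne\mathbf 1_{\{g(Y)>0\}}\big).$$

It is an upper bound for the advantage $|\Pr(g(Y)>0)-\Pr(g(X)>0)|$.

**Proposition 5.1.** *There is an absolute constant $C_2\ge1$ such that, for every mask $I$ independent of $X$ and every $g$ of degree at most $d$,*

$$\mathrm{dis}(g)\le C_2\,d\,\big(\varepsilon+\alpha^{1/4}\big)^{1/(2d+1)}.$$

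*Proof.* The cube carries only finitely many threshold functions, so $D=\max_{\deg g\le d}\mathrm{dis}(g)$ is attained by some $f$. We may assume $D>0$. Then $\alpha>0$ and $f\ne0$, and we scale so that $\|f\|=1$. Let $t,\tau>0$ be parameters, chosen in Step 3.

*Step 1: fix the influential coordinates.* Put $F=\{i:\|\partial_if\|^2>\tau\}$. By (3.1), $|F|\le d/\tau$. For $\rho\in\{-1,1\}^F$, let $g_\rho$ be the result of substituting $x_F=\rho$ in a polynomial $g$. We regard it as a polynomial on $\mathbb R^M$ in which the variables of $F$ do not occur. In particular,

$$\mathrm{dis}(f_\rho)\le D\qquad\text{for every }\rho. \tag{5.1}$$

Unless $I$ meets $F$, which has probability at most $\alpha|F|$, we have $f(X)=f_{X_F}(X)$ and $f(Y)=f_{X_F}(Y)$. For fixed $\rho$, the pair $(f_\rho(X),f_\rho(Y))$ is a function of $(X_{F^c},I)$, and so is independent of $X_F$. Therefore, with $\rho$ uniform,

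$$D=\mathrm{dis}(f)\le d\alpha/\tau+\mathbb E_\rho\,\mathrm{dis}(f_\rho). \tag{5.2}$$

For every $g$ we have $\|g_\rho\|^2=\mathbb E[g(X)^2\mid X_F=\rho]$. Hence $\mathbb E_\rho\|g_\rho\|^2=\|g\|^2$, while Jensen's inequality and Lemma 3.1 give $\mathbb E_\rho\|g_\rho\|^4\le9^d\|g\|^4$. We use these facts twice.

First, take $g=\partial_if$ for $i\notin F$. Since $\partial_i(f_\rho)$ equals $(\partial_if)_\rho$ for these $i$ and vanishes for $i\in F$,

$$\mathbb E_\rho\sum_i\|\partial_i(f_\rho)\|^4\le9^d\sum_{i\notin F}\|\partial_if\|^4\le9^dd\tau. \tag{5.3}$$

Second, take $g=f$. Let $\mathcal L=\{\rho:\|f_\rho\|\ge1/2\}$ and $q=\Pr_\rho(\mathcal L)$. By Cauchy–Schwarz,

$$\tfrac34\le\mathbb E_\rho\big[\mathbf 1_{\mathcal L}\|f_\rho\|^2\big]\le3^d\sqrt q,\qquad\text{so}\qquad q\ge9^{-d}/2. \tag{5.4}$$

*Step 2: use maximality.* If the two tests given by $f_\rho(X)$ and $f_\rho(Y)$ disagree, then $|f_\rho(X)|\le t$ or $|f_\rho(Y)-f_\rho(X)|>t$. For $\rho\in\mathcal L$, bound the first event by Lemma 4.2 and the second by Lemma 3.2 and Markov's inequality. Averaging, with (5.3) and $\mathbb E_\rho\|f_\rho\|\le1$, gives

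$$\mathbb E_\rho\big[\mathbf 1_{\mathcal L}\,\mathrm{dis}(f_\rho)\big]\le q\cdot12d\,t^{1/(2d)}+\frac{C_081^dd\tau}{t^4}+\frac{5^{d/2}\varepsilon}{t}.$$

By (5.1), the restrictions outside $\mathcal L$ contribute at most $(1-q)D$ to (5.2). Subtract $(1-q)D$ from both sides of (5.2), divide by $q$, and apply (5.4):

$$D\le12d\,t^{1/(2d)}+2\cdot9^d\left(\frac{d\alpha}{\tau}+\frac{C_081^dd\tau}{t^4}+\frac{5^{d/2}\varepsilon}{t}\right).$$

Note that $q$ has cancelled from the first term.

*Step 3: balance the terms.* Take $\tau=t^2\sqrt\alpha$. For a large enough absolute constant $C_1\ge1$, the quantity $\gamma=C_1^d(\varepsilon+\alpha^{1/4})$ satisfies

$$D\le12d\,t^{1/(2d)}+(\gamma/t)^2+\gamma/t. \tag{5.5}$$

Put $u=\gamma^{1/(2d+1)}$ and $t=u^{2d}$, so that $\gamma/t=u$. If $u\le1$, then (5.5) gives $D\le14du$. If $u>1$, the same bound is trivial. The proposition follows with $C_2=14\sqrt{C_1}$. $\square$

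## 6 Completion of the graph theorems

*Proof of Theorem 1.2.* Write $c=c_\kappa$ and $\beta=2e^dn^{-2c}$. Suppose first that $\beta\le1$. Since $c\le\kappa$, Lemma 2.2 applies. Since also $c\le1/6$, we have $1+2\kappa\ge8c$, and so

$$\varepsilon+\alpha^{1/4}\le\big(\sqrt2\,e^d+2^{1/4}\big)n^{-2c}\le\beta.$$

Proposition 5.1 now gives $\mathrm{Adv}_{n,\Gamma}(d)\le C_2d\,\beta^{1/(2d+1)}$. This bound holds trivially when $\beta>1$. As $2e^d\le2^{2d+1}$, we obtain (1.1) with $C=2C_2$.

Now let $d\le d_*:=c\log n/\log\log n$. Then

$$\frac{2c\log n}{2d+1}\ge\frac{2d_*}{2d_*+1}\log\log n=\log\log n-o(1),$$

where the error depends only on $n$ and $\kappa$. The right side of (1.1) is thus at most $(C+o(1))\,d_*/\log n=O_\kappa(1/\log\log n)$. $\square$

*Proof of Theorem 1.1 and Corollary 1.3.* Tests of degree zero are constant and have no advantage. For positive degree, combine Lemma 2.1 with Theorem 1.2. $\square$

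**Remark 6.1** (A larger constant). The Carbery–Wright inequality [3, Theorem 8] states that $\Pr(|g(G)|\le s)\le C'd\,s^{1/d}$ for all $s>0$, whenever $\deg g\le d$ and $\mathbb Eg(G)^2=1$, with $C'$ absolute. If it is used in place of Lemma 4.1, the first term of (5.5) becomes $O(d\,t^{1/d})$. The choice $t=\gamma^{d/(d+1)}$ then gives, under (E),

$$\mathrm{Adv}_{n,\Gamma}(d)=O\big(d\,n^{-b/(d+1)}\big),\qquad b=\min\{2\kappa,(1+2\kappa)/4\}.$$

This tends to zero for $d\le b\log n/\log\log n$, which also covers every constant allowed in [1, Remark 8.1].

## 7 Examples and interpretation

A clique on at most $n^{1/2-\kappa}$ vertices satisfies (C). Theorem 1.1 therefore covers planted clique at any fixed exponent below $1/2$, for tests of degree at most $c_\kappa\log n/\log\log n$.

Proposition 5.1 uses no graph structure. For any mask independent of $X$, we have $\mathbb E\prod_{i\in U}Y_i=\Pr(U\subseteq I)$. Thus $\varepsilon=\|L^{\le d}-1\|$, where $L^{\le d}$ is the part of degree at most $d$ of the likelihood ratio of $Y$ to $X$. Since $\alpha\le\varepsilon$, every threshold test of degree at most $d$ has advantage $O(d\,\varepsilon^{1/(8d+4)})$. For alternatives of the form (2.1), the low-degree likelihood ratio therefore controls threshold tests of the same degree. We make no such claim for other alternatives, or for general polynomial-time algorithms.
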